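# Branch-and-Bound versus Lift-and-Project: Tight Size Bounds for Trees of Fixed Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols and Dubey intersect the relaxations of a polytope $P\subseteq[0,1]^n$ given by all variable-branching trees of height $k$. They show that the resulting polytope $T^k(P)$ lies between two lift-and-project relaxations. For fixed $k$ and polytopes with $O(n)$ constraints, we determine the worst-case extension complexity of all three. It is $n^{k+1-o(1)}$ for the two lift-and-project relaxations, but $n^{2^k-o(1)}$ for $T^k(P)$, so listing every tree is essentially optimal. In the same setting, the bounds extend to other relaxations. In the worst case, a relaxation of the integer hull contained in $T^k(P)$ needs $n^{k+1-o(1)}$ inequalities. It needs $n^{2^k-\epsilon}$ if it must also contain $T^{\lfloor n^\delta\rfloor}(P)$, where $\delta>0$ depends on $k$ and $\epsilon$. We also show that deciding whether some tree of a given height $k\le\log_2 n$ separates a given point is NP-complete.

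## 1 Introduction

A branch-and-bound (BB) tree can be used to strengthen a linear relaxation. Let $P\subseteq[0,1]^n$ be a polytope and let $P_I=\operatorname{conv}(P\cap\{0,1\}^n)$. For a tree $\mathcal T$ that branches on variables, let $\mathcal T(P)$ be the convex hull of the subproblems at its leaves. Then $P_I\subseteq\mathcal T(P)\subseteq P$.

Cornuéjols and Dubey [CD25] define $T^k(P)$ as the intersection of $\mathcal T(P)$ over all trees of height at most $k$. They prove the "squeeze"
$$L^k(P)\subseteq T^k(P)\subseteq B^k(P). \tag{1}$$
Here $L^k$ is $k$ rounds of lift-and-project, and $B^k$ intersects the convexifications of all sets of $k$ variables [BCC93].

Fix $k$ and suppose that $P$ has $O(n)$ constraints. Both ends of (1) have extended formulations of size $O(n^{k+1})$. The obvious formulation of the middle term treats each tree separately and has size $O(n^{2^k})$. For $k=10$, the exponents are 11 and 1024. It is natural to hope that (1) can be tightened until it gives a formulation of size $n^{O(k)}$ for $T^k(P)$, or at least for a polytope between two levels of this hierarchy. The following example indicates the obstacle.

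**Example 1.** Assume $P_I\ne\emptyset$. Consider the trees that branch on $x_1$, then on some $x_i$ if $x_1=0$ and on some $x_j$ if $x_1=1$. Let $W_{0,i}$ and $W_{1,j}$ be the cones of inequalities valid for the two leaves on each side. The inequalities valid for the intersection of these relaxations form the left-hand side of
$$\sum_{i,j}\big(W_{0,i}\cap W_{1,j}\big)\ \subseteq\ \Big(\sum_i W_{0,i}\Big)\cap\Big(\sum_j W_{1,j}\Big).$$
Two rounds of lift-and-project certify the whole right-hand side. In the terminology of Balas [Bal85], the left-hand side is the convex hull of a disjunctive program, and the right-hand side is its hull relaxation. Thus the weaker operator is the one that has to convexify all the branching choices jointly.

We show that this obstacle is as large as it can be: the exponent $2^k$ is optimal, even when $P_I$ has at most $2n$ facets. The exponent $k+1$ is optimal as well.

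Several earlier papers bound the size of related formulations. Conforti, Di Summa and Faenza [CDF20] show that Balas's formulation for two polytopes uses an asymptotically optimal number of additional variables among formulations of polynomial size. For constraint satisfaction problems, Sherali–Adams rank bounds imply size bounds for arbitrary linear relaxations [CLRS16, LRS15, KMR17], with exponents linear in the rank. Gläser and Pfetsch [GP24] show that it is hard to approximate the size of a smallest BB tree solving an instance. We know of no earlier lower bound on the extension complexity of $T^k(P)$ with an exponent superlinear in $k$. The techniques we borrow are credited where they are used.

In Section 2, we define the operators and collect upper bounds and standard tools.

In Section 3, we show that the branching choices in a tree of height $k$ can encode many binary variables. The valid inequalities of $T^k(P)$ then reproduce the convex hull of a given mixed-binary set.

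In Section 4, we prove the main result. For fixed $k$ and $\epsilon\in(0,1]$, and $K=\lfloor n^{\epsilon/4^{k+1}}\rfloor$, there is a $P$ with $O(n)$ constraints such that every polytope between $T^K(P)$ and $T^k(P)$ needs $n^{2^k-\epsilon}$ inequalities. For $k\ge2$, some such restriction on $K$ is necessary. We also give weaker bounds of the form $n^{\Omega(2^k)}$, for semidefinite formulations at fixed height and for $T^k(P)$ itself up to height $\frac14\log_2n$.

In Section 5, we show that it is NP-complete to decide whether a point can be separated by a tree of a given height $k\le\log_2 n$.

In Section 6, we turn to the other side of (1). For fixed $k$ and $\epsilon$, there is a $P$ with $O(n)$ constraints such that every polytope between $P_I$ and $B^k(P)$ needs $n^{k+1-\epsilon}$ inequalities. So no substantially smaller relaxation can replace $L^k$.

## 2 Extended Formulations

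We follow the framework of [CD25]. Logarithms are in base 2. When $k$ is fixed, constants in asymptotic notation may depend on it.

### 2.1 The Three Operators

A *BB tree* is a rooted binary tree in which every internal node is split by a disjunction $x_i=0\vee x_i=1$. The constraints on the path to a node $\nu$ define a face $F_\nu$ of the cube. Every 0/1 point lies in $F_\nu$ for exactly one leaf $\nu$, and we say that it *reaches* this leaf.

**Definition 1.** For a polytope $P\subseteq[0,1]^n$, a tree $\mathcal T$ and a set $U\subseteq[n]$, let
$$\mathcal T(P)=\operatorname{conv}\bigcup_{\nu\text{ leaf of }\mathcal T}(P\cap F_\nu),\qquad P_U=\operatorname{conv}\{x\in P: x_i\in\{0,1\}\ \forall i\in U\},$$
$$T^k(P)=\bigcap_{\mathcal T\text{ of height}\le k}\mathcal T(P),\qquad B^k(P)=\bigcap_{|U|=k}P_U .$$
The operator $L^k$ is the $k$-fold iterate of $B^1$. The tree $\mathcal T$ *separates* $x^*$ if $x^*\notin\mathcal T(P)$. We call $P$ *linear-size* if it is defined by $0\le x\le1$ and at most $n$ further inequalities.

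A tree of height $k$ branches on at most $2^k-1$ variables. Hence, for $n\ge 2^k-1$,
$$B^{2^k-1}(P)\subseteq T^k(P). \tag{2}$$

The *extension complexity* $\operatorname{xc}(Q)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. Equations are not counted. We define $\operatorname{xc}_{\rm psd}(Q)$ in the same way, with one linear matrix inequality, measured by its order. Neither quantity increases under affine images or affine sections.

Extension complexity is subadditive under intersection. For polytopes $Q_i$, Balas's formulation [Bal85] gives $\operatorname{xc}(\operatorname{conv}\bigcup_iQ_i)\le\sum_i(\operatorname{xc}(Q_i)+1)$. For fixed $k$ there are $O(n^{2^k-1})$ trees of height at most $k$. So every linear-size $P$ satisfies
$$\operatorname{xc}(L^k(P)),\ \operatorname{xc}(B^k(P))=O(n^{k+1}),\qquad \operatorname{xc}(T^k(P))=O(n^{2^k}). \tag{3}$$

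### 2.2 Tools for Lower Bounds

A *rectangle* in a matrix is the product of a set of rows and a set of columns.

**Lemma 1** (Yannakakis [Yan91]). *Let $x^j$ be points of a polytope $Q$, and let $f_i$ be affine functions that are nonnegative on $Q$. The positive entries of the matrix $(f_i(x^j))$ can be covered by $\operatorname{xc}(Q)+1$ rectangles that contain no zero entry.*

The next lemma is the standard invariance of extension complexity under polarity [Mar91, GPT13].

**Lemma 2.** *Let $Q$ be a nonempty polytope, let $y$ be an affine map, and let $W=\{w: w\cdot y(x)\le0\ \forall x\in Q\}$. Then $\operatorname{xc}(W)\le\operatorname{xc}(Q)+1$, and likewise for $\operatorname{xc}_{\rm psd}$.*

*Proof.* Write $Q=\pi(\{x'\in\mathcal A: g_i(x')\ge0\ \forall i\})$, where $\mathcal A$ is an affine space. By Farkas' lemma, $w\in W$ if and only if there is a $\mu\ge0$ with
$$-w\cdot y(\pi(x'))=\mu_0+\sum_i\mu_ig_i(x')\quad\text{for all }x'\in\mathcal A.$$
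This is a system of linear equations in $(w,\mu)$.

For a matrix inequality $M(x')\succeq0$, first restrict to the smallest face of the semidefinite cone that contains all feasible matrices. The inequality becomes strictly feasible, and its order does not grow. By strong duality, the same argument applies with $\langle Y,M(x')\rangle$, $Y\succeq0$, in place of the sum. ∎

## 3 Encoding Binary Variables in a Tree

In this section, each internal node of a tree chooses one of $2^b$ variables to branch on, and we make this choice act as $b$ binary variables.

Fix integers $1\le k\le K$ and $b\ge1$. Put $\ell=2^k$ and $J=\{0,1\}^b$. Consider the complete binary tree of height $k$, with no variables attached to it yet. Let $o$ be its root, $V$ its $\ell-1$ internal nodes and $\Lambda$ its $\ell$ leaves. For $\lambda\in\Lambda$, let $V_\lambda$ be the $k$ internal nodes on the path to $\lambda$. For $v\in V_\lambda$, let $\lambda(v)\in\{0,1\}$ be the direction this path takes at $v$.

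**Definition 2.** A *mixed-binary system of size $s$* is a polytope $X=\{z\in[0,1]^s:Gz\le g\}$, where $G$ has at most $s$ rows, together with $(\ell-1)b$ distinct marked coordinates $z_{v,i}$ ($v\in V$, $i\in[b]$). Its *hull* $Z$ is the convex hull of the points of $X$ whose marked coordinates are binary.

Let $r=1$ if $K=k$. Otherwise let $r$ be a prime with $\ell K^2b\le r\le2\ell K^2b$.

**Theorem 1.** *There is an absolute constant $\gamma$ with the following property. Let $Z\neq\emptyset$ be the hull of a mixed-binary system of size $s$, and let*
$$n\ge\gamma K\ell\,(\ell2^b+r^\ell s). \tag{4}$$
*Then there is a linear-size $P\subseteq[0,1]^n$ such that $P_I$ has at most $2n$ facets and every polytope $Q$ with $T^K(P)\subseteq Q\subseteq T^k(P)$ satisfies*
$$\operatorname{xc}(Q)\ge\operatorname{xc}(Z)-1,\qquad \operatorname{xc}_{\rm psd}(Q)\ge\operatorname{xc}_{\rm psd}(Z)-1.$$

The proof has two steps. We first build a polytope on which trees certify the sparse vectors of a given cone. We then choose a cone whose sparse vectors describe $Z$.

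### 3.1 From a Cone to a Polytope

Let $R=\{\xi\in\mathbb R^C_+:E\xi=0\}$, where $C\supseteq V\times J$ and $E$ has $e$ rows and columns $E_c$. The coordinates in $\{v\}\times J$ form *block $v$*. We call $R$ a *block cone* if every nonzero $\xi\in R$ has a nonzero entry in every block. A vector is *$\kappa$-sparse* if it has at most $\kappa$ nonzero entries in each block.

Given a block cone, we define $P$ as follows. There is a variable $x_{v,j}$ for each $(v,j)\in V\times J$. There are also *registers*. A register is an expression
$$x_{i_1}+\dots+x_{i_{2K+2}}-(K+1)$$
in $2K+2$ variables of its own. After any $K$ variables are fixed to binary values, a register can still take every value in $[-1,1]$.

We use registers $y_c$ for $c\in C$. For each $\lambda\in\Lambda$ we use a vector $u^\lambda$ of $e$ registers and one more register $t_\lambda$. Let $\rho(x)=(y,u,t)$ list all of them. The affine map $\rho$ is surjective. We also allow any number of padding variables, which are subject only to their bounds.

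Write $|x_{v,j}-a|$ for $x_{v,j}$ if $a=0$, and for $1-x_{v,j}$ if $a=1$. The polytope $P$ is defined by $0\le x\le1$, by $-\frac12\le\rho(x)\le\frac12$, and by the following constraints for every $\lambda\in\Lambda$:
$$y_c+u^\lambda\cdot E_c\le|x_{v,j}-\lambda(v)|\qquad\text{for } c=(v,j)\in V_\lambda\times J, \tag{5a}$$
$$y_c+u^\lambda\cdot E_c-t_\lambda\le0\qquad\text{for } c\in C\setminus(V_\lambda\times J), \tag{5b}$$
$$t_\lambda\le|x_{o,j}-\lambda(o)|\qquad\text{for } j\in J. \tag{5c}$$
Apart from the padding, there are $O(K\ell(|C|+e))$ variables and constraints.

At an integer point of $P$, every register is an integer in $[-\frac12,\frac12]$ and so vanishes. Conversely, every point of the cube with $\rho(x)=0$ lies in $P$. The set of such points is a product of a cube and hypersimplices, which is integral. Therefore
$$P_I=\{x\in[0,1]^n:\rho(x)=0\}.$$
This polytope has at most $2n$ facets, and $\bar x=\frac12\mathbf 1$ lies in its relative interior.

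**Lemma 3.** *If $\xi\in R$ is 1-sparse, then $\xi\cdot y\le0$ is valid for $\mathcal T(P)$ for some tree $\mathcal T$ of height $k$.*

*Proof.* Choose $j_v$ so that block $v$ of $\xi$ vanishes outside $(v,j_v)$. At node $v$, branch on $x_{v,j_v}$.

At leaf $\lambda$ we have $x_{v,j_v}=\lambda(v)$ for all $v\in V_\lambda$. Constraint (5c) gives $t_\lambda\le0$. Then (5a) and (5b) give $y_c+u^\lambda\cdot E_c\le0$ whenever $\xi_c>0$. Multiply by $\xi_c$ and add. Since $E\xi=0$, the result is $\xi\cdot y\le0$. ∎

The converse has to cover every tree of height at most $K$, including trees that branch inside registers. As with the height lemma of [DGM15] used in [CD25], we only need to look at points close to $P_I$.

**Lemma 4.** *Let $\mathcal T$ have height at most $K$. Let $f$ be an affine function with $f\le0$ on $\mathcal T(P)$ and $f(\bar x)=0$. Then $f=\omega\cdot\rho$ for a vector $\omega=(\omega_y,\omega_u,\omega_t)$ with $\omega_t\le0$. If $\omega_t=0$, then $\omega_u=0$ and $\omega_y$ is a $(K-k+1)$-sparse vector of $R$.*

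*Proof.* The function $f$ attains its maximum over $P_I$ at the relative interior point $\bar x$. So it vanishes on $\operatorname{aff}(P_I)=\rho^{-1}(0)$, and $f=\omega\cdot\rho$ for some $\omega$.

Let $\nu$ be a leaf of $\mathcal T$ reached by some 0/1 point. Call a constraint of (5) *active at $\nu$* if its right-hand side vanishes on $F_\nu$. Constraints (5b) are always active. A constraint (5a) or (5c) is active exactly when $F_\nu$ fixes its variable $x_{v,j}$ to $\lambda(v)$.

**Claim 1.** *The vector $\omega$ is a nonnegative combination of the left-hand sides of the constraints active at $\nu$.*

*Proof of Claim 1.* Let $d$ be a vector of register values at which all these left-hand sides are nonpositive. Since $F_\nu$ fixes at most $K$ variables, for small $\eta>0$ there is an $x\in F_\nu$ with $\rho(x)=\eta d$ in which every unfixed $x_{v,j}$ equals $\frac12$. The active constraints hold at $x$. The other constraints of (5) have right-hand side at least $\frac12$, so $x\in P$ when $\eta$ is small. Hence $\eta\,\omega\cdot d=f(x)\le0$, and Farkas' lemma applies. ∎

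In such a combination, let $\xi^\lambda\in\mathbb R^C_+$ be the multipliers of (5a) and (5b) for $\lambda$, and let $\tau^\lambda_j\ge0$ be those of (5c). The multipliers depend on $\nu$, but $\omega$ does not. We have
$$\omega_y=\sum_{\lambda}\xi^\lambda,\qquad \omega_{u^\lambda}=E\xi^\lambda,\qquad \omega_{t_\lambda}=\sum_{j}\tau^\lambda_j-\sum_{c\notin V_\lambda\times J}\xi^\lambda_c. \tag{6}$$

Fix $\lambda$. First take the leaf reached by a 0/1 point with $x_{v,j}=1-\lambda(v)$ for all $(v,j)\in V_\lambda\times J$. No constraint (5a) or (5c) for $\lambda$ is active there. Thus $\omega_{t_\lambda}=-\sum_{c\in C}\xi^\lambda_c\le0$. Equality forces $\xi^\lambda=0$ and hence $\omega_{u^\lambda}=0$. Since $\lambda$ was arbitrary, $\omega_t\le0$, and $\omega_t=0$ implies $\omega_u=0$.

Now assume $\omega_t=0$. Fix $\lambda$ again, and take the leaf $\nu$ reached by a 0/1 point with $x_{v,j}=\lambda(v)$ for all $(v,j)\in V_\lambda\times J$. Since $\omega_u=0$, the multipliers at this leaf satisfy $\xi^\mu\in R$ for all $\mu\in\Lambda$.

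Let $\mu\ne\lambda$, and let $v$ be the node where their paths diverge. As $\mu(v)\ne\lambda(v)$, no constraint (5a) for $\mu$ in block $v$ is active at $\nu$. So block $v$ of $\xi^\mu$ vanishes. Since $R$ is a block cone, $\xi^\mu=0$.

By (6), $\omega_y=\xi^\lambda\in R$. Each nonzero entry of this vector in $V_\lambda\times J$ corresponds to a variable fixed by $F_\nu$, so there are at most $K$ of them. If $\omega_y\ne0$, each of these $k$ blocks contains at least one, and therefore at most $K-k+1$. Every $v\in V$ belongs to some $V_\lambda$, so $\omega_y$ is $(K-k+1)$-sparse. ∎

### 3.2 From a Mixed-Binary System to a Cone

Let $\hat Z$ be the convex cone generated by $\{1\}\times Z$, with $\hat Z=\{0\}$ if $Z$ is empty. A tree of height greater than $k$ can mix several values of $j$ in one block. We use hashing to split such a mixture into its components.

**Lemma 5.** *For every mixed-binary system of size $s$, there is a block cone $R$ with $|C|+e=O(\ell2^b+r^\ell s)$ and a coordinate projection $\pi(\xi)=(\theta,z)\in\mathbb R^{1+s}$ such that:*

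1. *if $z\in X$ has binary marked coordinates, then $(1,z)=\pi(\xi)$ for some 1-sparse $\xi\in R$;*
2. *if $\xi\in R$ is $(K-k+1)$-sparse, then $\pi(\xi)\in\hat Z$.*

*Proof.* For $\alpha\in\mathbb Z_r$ and $j\in J$, let $h_\alpha(j)=\sum_{i=1}^bj_i\alpha^{i-1}\bmod r$. We use nonnegative variables $\theta$, $z$ and $\xi_{v,j}$. We also use a nonnegative copy $(\theta^{\alpha\sigma},z^{\alpha\sigma})$ of $(\theta,z)$ for every $\alpha\in\mathbb Z_r$ and $\sigma\in\mathbb Z_r^V$. For all $\alpha,\sigma,v,i$, impose
$$\sum_{j}\xi_{v,j}=\theta,\qquad \sum_\sigma(\theta^{\alpha\sigma},z^{\alpha\sigma})=(\theta,z), \tag{7a}$$
$$Gz^{\alpha\sigma}\le\theta^{\alpha\sigma}g,\qquad z^{\alpha\sigma}\le\theta^{\alpha\sigma}\mathbf 1, \tag{7b}$$
$$z^{\alpha\sigma}_{v,i}\le\sum_{j:\ h_\alpha(j)=\sigma_v,\ j_i=1}\xi_{v,j},\qquad \theta^{\alpha\sigma}-z^{\alpha\sigma}_{v,i}\le\sum_{j:\ h_\alpha(j)=\sigma_v,\ j_i=0}\xi_{v,j}. \tag{7c}$$
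Add slack variables, and let $\xi$ list all the variables. There are $r^\ell$ copies, so the resulting cone $R$ has the stated size. If a block vanishes, then $\theta=0$, and (7) forces $\xi=0$. Thus $R$ is a block cone.

For property 1, let $j_v=(z_{v,i})_{i\in[b]}$ and set $\theta=\xi_{v,j_v}=1$. For each $\alpha$, give the value $(1,z)$ to the copy with $\sigma=(h_\alpha(j_v))_{v\in V}$. Set the other copies and the other block entries to zero. This satisfies (7).

For property 2, we first find an $\alpha$ such that $h_\alpha$ is injective on the support of each block. If $K=k$, the supports have at most one element, so any $\alpha$ works. Otherwise fewer than $\ell K^2$ pairs $j\ne j'$ lie in a common support. Each pair collides only at the roots of a nonzero polynomial of degree less than $b$ over the field $\mathbb Z_r$. Since $r\ge\ell K^2b$, some $\alpha$ avoids all collisions.

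For this $\alpha$ and any $\sigma,v,i$, at least one of the two sums in (7c) is zero. Hence $z^{\alpha\sigma}_{v,i}\in\{0,\theta^{\alpha\sigma}\}$. With (7b), this gives $(\theta^{\alpha\sigma},z^{\alpha\sigma})\in\hat Z$. Summing over $\sigma$ gives $(\theta,z)\in\hat Z$. ∎

*Proof of Theorem 1.* Apply the construction of Section 3.1 to the cone of Lemma 5. By (4), with $\gamma$ large enough, we can pad it to a linear-size polytope $P\subseteq[0,1]^n$. Let $T^K(P)\subseteq Q\subseteq T^k(P)$, and put
$$W=\{w\in\mathbb R^C: w\cdot y\le0\text{ is valid for }Q\}.$$
We show that $\pi(W)=\hat Z$. Lemma 3 and property 1 of Lemma 5 give $\hat Z\subseteq\pi(W)$.

Conversely, let $w\in W$. Then $\bar x$ maximizes $w\cdot y$ over $T^K(P)$, with value zero. By linear programming duality, $w\cdot y=\sum_{\mathcal T}f_{\mathcal T}$, where the sum is over trees of height at most $K$ and each $f_{\mathcal T}$ satisfies the hypotheses of Lemma 4. Write $f_{\mathcal T}=\omega^{\mathcal T}\cdot\rho$. Since $\rho$ is surjective, $\sum_{\mathcal T}\omega^{\mathcal T}=(w,0,0)$.

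The vectors $\omega^{\mathcal T}_t$ are nonpositive and sum to zero, so they all vanish. By Lemma 4, $w$ is a sum of $(K-k+1)$-sparse vectors of $R$. Property 2 of Lemma 5 gives $\pi(w)\in\hat Z$.

Thus $Z$ is the section $\theta=1$ of $\pi(W)$, and Lemma 2 completes the proof. ∎

## 4 Limits of Compact Formulations

In this section, we show that the bound on $T^k(P)$ in (3) has the right exponent. This remains true for formulations that may use cuts from much taller trees.

### 4.1 Linear Formulations at Fixed Height

**Theorem 2.** *Fix $k\ge1$ and $\epsilon\in(0,1]$, and let $\delta=\epsilon/4^{k+1}$. For all sufficiently large $n$, there is a linear-size $P\subseteq[0,1]^n$ such that $P_I$ has at most $2n$ facets and every polytope $Q$ with*
$$T^{\lfloor n^\delta\rfloor}(P)\subseteq Q\subseteq T^k(P)$$
*satisfies $\operatorname{xc}(Q)\ge n^{2^k-\epsilon}$.*

We need a polytope of low dimension whose extension complexity is almost its number of vertices. Kwan, Sauermann and Zhao [KSZ22] showed that such polytopes exist. The next lemma is a variant of their construction, proved with the polynomial method for restricted intersections (cf. [FW81]). Write $a_U=\prod_{i\in U}a_i$.

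**Lemma 6.** *For $a\in\{0,1\}^N$, let $\phi(a)=(a_U)_{|U|\le2\sqrt N}$. Let $\Phi_N$ be the convex hull of these points. Then $\operatorname{xc}(\Phi_N)\ge2^{N-O(\sqrt N\log N)}$.*

*Proof.* Take a prime $p$ with $\sqrt N\le p\le2\sqrt N$. For fixed $a$, the Hamming distance $d(a,z)$ is an affine function of $z\in\{0,1\}^N$. Therefore
$$M(a,z)=\prod_{i=1}^{\lfloor N/p\rfloor}\big(d(a,z)-ip\big)^2$$
is a nonnegative affine function of $\phi(z)$. The $2^N$ diagonal entries of $M$ are positive.

Suppose a rectangle without zeros contains $(a,a)$ for all $a\in A$. Then it contains $A\times A$, so $p$ divides no distance between distinct points of $A$. Over $\mathbb Z_p$, the function $z\mapsto1-d(a,z)^{p-1}$ thus equals 1 at $a$ and 0 on the rest of $A$. These $|A|$ functions are linearly independent and have degree less than $p$. Hence
$$|A|\le\sum_{i<p}\binom Ni=2^{O(\sqrt N\log N)},$$
and Lemma 1 gives the bound. ∎

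*Proof of Theorem 2.* Let $\ell=2^k$, so that $\delta=\epsilon/(4\ell^2)$. Let $K=\lfloor n^\delta\rfloor$, and let $b$ be the largest even integer at most $(1-(2\ell+2)\delta)\log n$. For any $s=O(2^b)$, the right-hand side of (4) is
$$O\big(K^{2\ell+1}b^\ell2^b\big)=O\big(n^{1-\delta}\log^\ell n\big),$$
so (4) holds for large $n$.

Let $N=\ell b$. We describe $\Phi_N$ by a mixed-binary system of size $O(2^b)$. The first $(\ell-1)b$ bits are the marked variables, denoted $a'$. The last $b$ bits are represented by a probability vector $(p_j)_{j\in J}$.

Split each $U$ with $|U|\le2\sqrt N$ into its parts $U'$ and $U''$ in these two groups, and abbreviate $m_U=\sum_jp_j\,j_{U''}$. Introduce a variable $\psi_U\in[0,1]$ with
$$\psi_U\le m_U,\qquad \psi_U\le a'_i\quad(i\in U'),\qquad \psi_U\ge m_U-\sum_{i\in U'}(1-a'_i).$$
For binary $a'$, these constraints say exactly that $\psi_U=a'_{U'}m_U$, that is, $\psi=\sum_jp_j\,\phi(a',j)$. So the hull $Z$ projects onto $\Phi_N$. The system has size $2^b+2^{O(\sqrt N\log N)}=O(2^b)$.

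Let $P$ be given by Theorem 1. Since $\ell(2\ell+2)\le3\ell^2$, we have $2^N=\Omega(n^{\ell-3\epsilon/4})$. By Lemma 6, for large $n$,
$$\operatorname{xc}(Q)\ge\operatorname{xc}(\Phi_N)-1\ge n^{\ell-3\epsilon/4-o(1)}\ge n^{\ell-\epsilon}.\qquad∎$$

It follows that (2) is sharp, and that no other operator of the same size that contains a fixed level of the tree hierarchy does better.

**Corollary 1.** *Fix $k$ and $1\le j<2^k-1$. Let $H$ be an operator such that, for some constant $K$ and all linear-size $P$, the set $H(P)$ is a polytope with $T^K(P)\subseteq H(P)$ and $\operatorname{xc}(H(P))=O(n^{j+1})$. Then $H(P)\not\subseteq T^k(P)$ for some linear-size $P$. In particular, this holds for $H=B^j$.*

*Proof.* Apply Theorem 2 with $\epsilon=\frac12$. By (1) and (3), the operator $B^j$ satisfies the hypotheses with $K=j$. ∎

For $k\ge2$, the next result shows that $\delta$ must tend to zero with $\epsilon$ in Theorem 2.

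**Theorem 3.** *Fix $k\ge1$, and let $2^k\le K\le n$. For every linear-size $P\subseteq[0,1]^n$, there is a polytope $Q$ with $T^K(P)\subseteq Q\subseteq T^k(P)$ and*
$$\operatorname{xc}(Q)=O\big(n^{2^k}/K^{2^k-k-1}\big).$$

*Proof.* Partition $[n]$ into $O(n/K)$ groups of size at most $K/2^k$. Let $U$ range over the nonempty unions of at most $2^k-1$ groups. Define $L_U(P)=\bigcap_{i\in U}P_{\{i\}}$, and let $Q=\bigcap_UL^k_U(P)$.

Since $|U|\le K$, we have $T^K(P)\subseteq P_U\subseteq L_U^k(P)$ for every $U$. Thus $T^K(P)\subseteq Q$.

Let $\mathcal T$ have height at most $k$, and choose $U$ to contain its branching variables. Let $\nu$ be an internal node at distance $h$ from the root. Because $F_\nu$ is a face of the cube, each point of $L_U^{k-h}(P)\cap F_\nu$ is a convex combination of points of $L_U^{k-h-1}(P)$ in the faces of the children of $\nu$. Applying this from the root down gives $L_U^k(P)\subseteq\mathcal T(P)$. Thus $Q\subseteq T^k(P)$.

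Finally, there are $O((n/K)^{2^k-1})$ sets $U$, and each $L^k_U(P)$ has extension complexity $O(K^kn)$. ∎

### 4.2 Semidefinite Formulations and Growing Height

Other choices of $Z$ show that the double exponential persists in two further settings. Here we do not determine the constant in the exponent.

**Theorem 4.**

1. *Fix $k\ge3$ and let $\delta=4^{-k-1}$. For all sufficiently large $n$, there is a linear-size $P\subseteq[0,1]^n$ such that every polytope $Q$ with $T^{\lfloor n^\delta\rfloor}(P)\subseteq Q\subseteq T^k(P)$ satisfies $\operatorname{xc}_{\rm psd}(Q)\ge n^{2^{k-2}-1}$.*
2. *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $1\le k\le\frac14\log n$, some linear-size $P\subseteq[0,1]^n$ satisfies $\operatorname{xc}(T^k(P))\ge n^{c2^k}$.*

*Proof.* For part 1, take $\ell,K,b$ as in the proof of Theorem 2, with $\epsilon=1$. Put $q=2^{b/2}$ and $m=2\ell-3$, and let
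$$\Psi=\operatorname{conv}\{aa^\top: a\in\{0,1\}^q,\ \textstyle\sum_ia_i=m\}.$$
Consider the matrix with entries $(a\cdot x-m/2)^2-\frac14$, indexed by these vectors $a$ and by $x\in\{0,1\}^q$. For fixed odd $m$, its positive semidefinite rank is $\Omega((q/\log q)^{(m-1)/4})$. This follows from Theorem 1.8 of [LRS15] and Grigoriev's degree bound, stated there as Theorem 1.12. For each $x$, the entry is a nonnegative affine function of $aa^\top$. So the matrix is part of a slack matrix of $\Psi$, and the same bound holds for $\operatorname{xc}_{\rm psd}(\Psi)$ [LRS15, Proposition 1.10].

To describe $\Psi$, take $m$ probability vectors on $\{0,1\}^{b/2}$, and equate the mean of each with its own group of $b/2$ marked variables. This uses $mb/2\le(\ell-1)b$ marked variables. When they are binary, each probability vector is a unit vector. Let $a\in[0,1]^q$ be the sum of the $m$ vectors, and add variables $Y_{ij}\in[0,1]$ with
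$$a_i+a_j-1\le Y_{ij},\qquad Y_{ij}\le a_i,\qquad Y_{ij}\le a_j. \tag{8}$$
This system has size $O(q^2)=O(2^b)$, and its hull projects onto $\Psi$. Theorem 1 gives
$$\operatorname{xc}_{\rm psd}(Q)\ge n^{\frac{\ell-2}4(1-(2\ell+2)\delta)-o(1)}\ge n^{\ell/4-1}.$$

For part 2, let $K=k$, $b=\lfloor\frac14\log n\rfloor$ and $N=(\ell-1)b$. Take $N$ marked variables $a_i$ and the constraints (8). The system has size $O(N^2)$. Its hull projects onto $\operatorname{conv}\{aa^\top:a\in\{0,1\}^N\}$, which has extension complexity at least $1.5^N$ [KW15]. Since $r=1$, the right-hand side of (4) is $O(n^{3/4}\log^3n)$, with an absolute constant. Theorem 1 gives $\operatorname{xc}(T^k(P))\ge1.5^N-1\ge n^{c2^k}$. ∎

## 5 Finding a Separating Tree

In this section, we compare two ways of looking for a good tree of height $k$. For a given objective, the tree with the best bound can be found by solving at most $(2n)^k$ linear programs: try every variable at the root, and treat the two children independently. Separating a given point couples the subtrees, because one inequality must be valid at all the leaves.

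The Strong Exponential Time Hypothesis (SETH) states that for every $\epsilon>0$ there is a $w$ such that $w$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\epsilon)N})$.

**Theorem 5.** *Given a rational linear-size $P\subseteq[0,1]^n$, a rational point $x^*\in P$ and an integer $k\le\log n$, it is NP-complete to decide whether some tree of height at most $k$ separates $x^*$.*

*Assuming SETH, there is no $\epsilon>0$ and no function $f$ for which this can be decided in time $f(k)\,n^{(1-\epsilon)2^k}I^{O(1)}$, where $I$ is the input length.*

*Proof.* The problem is in NP, since a tree with at most $n$ leaves can be checked using Balas's formulation.

Consider a CNF formula on $N\le(\ell-1)b$ variables. Let $X$ be its usual linear relaxation, with one inequality per clause and all the formula's variables marked. Then $Z\ne\emptyset$ if and only if the formula is satisfiable. Build $R$ and $P$ as in Section 3, with $K=k$.

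Each set $P\cap F_\nu$ is a face of $P$, so every vertex of every $\mathcal T(P)$ is a vertex of $P$. Vertex complexity and facet complexity are polynomially related [Sch86, Theorem 10.2]. We can therefore compute in polynomial time an integer $\Delta\ge1$ such that every $\mathcal T(P)$ is described by inequalities $a\cdot x\le\beta$ with $a,\beta$ integral and $\|a\|_1\le\Delta$.

Let $d$ be a sum of unit vectors, one from each register $t_\lambda$. Let $d'$ be a unit vector from the register $y_\theta$ that belongs to the coordinate $\theta$ of $R$. Put
$$\eta=\frac1{2\Delta},\qquad x^*=\bar x+\eta d+\eta^2d'.$$
At $x^*$ we have $t_\lambda=\eta$ and $y_\theta=\eta^2$, and all other registers vanish. Inspecting (5) shows that $x^*\in P$.

If the formula is satisfiable, Lemma 5 gives a 1-sparse $\xi\in R$ with $\theta=1$. Then $\xi\cdot y(x^*)=\eta^2>0$, so the tree of Lemma 3 separates $x^*$.

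If the formula is unsatisfiable, Lemma 5 shows that every 1-sparse vector of $R$ has $\theta=0$, and so is zero. Let $\mathcal T$ have height at most $k$, and let $a\cdot x\le\beta$ be one of its inequalities above, with $a\neq0$. There are two cases.

- If the inequality is not tight at $\bar x$, its slack there is at least $\frac12$. Also $a\cdot(x^*-\bar x)\le\eta\Delta=\frac12$, so it holds at $x^*$.
- If it is tight, apply Lemma 4 to $a\cdot x-\beta$. Here $\omega_t=0$ would force $\omega=0$, so the integer $a\cdot d=\sum_\lambda\omega_{t_\lambda}$ is negative. Hence $a\cdot x^*-\beta\le-\eta+\eta^2\Delta<0$.

Thus no tree of height at most $k$ separates $x^*$.

Taking $b=1$ and $k=\lceil\log(N+1)\rceil$ gives a polynomial reduction with $n\ge2^k$. This proves NP-hardness.

For the second statement, we may assume $\epsilon<1$. Fix $k$ and take $b=\lceil N/(\ell-1)\rceil$. For formulas of any fixed width, $n=O(2^{N/(\ell-1)})$. The reduction takes time polynomial in $n$, with an absolute exponent. An algorithm as in the statement would then decide satisfiability in time $O(n^{(1-\epsilon)\ell+c})$, with $c$ independent of $k$ and of the width. For large enough $k$ this is $O(2^{(1-\epsilon/2)N})$, contradicting SETH. ∎

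## 6 Relaxations as Strong as Lift-and-Project

In this section, we allow $Q$ to be as tight as it likes. The polytope $Q=L^k(P)$ then lies inside $T^k(P)$ and has size $O(n^{k+1})$. We show that this exponent cannot be lowered, even if $Q$ only has to lie inside $B^k(P)$.

**Theorem 6.** *Fix $k\ge1$ and $\epsilon>0$. For all sufficiently large $n$, there is a linear-size $P\subseteq[0,1]^n$ such that every polytope $Q$ with $P_I\subseteq Q\subseteq B^k(P)$ satisfies $\operatorname{xc}(Q)\ge n^{k+1-\epsilon}$.*

We use a covering bound for lopsided unique disjointness. Bounds of this type appear in [LRS15, Section 7], and sunflowers are used for a similar purpose in [LMMPZ22]. We include a proof of the version we need.

**Lemma 7.** *Fix $h\ge1$. Let $M$ have a row for each $h$-subset $W\subseteq[m]$ and a column for each $z\in\{0,1\}^m$. Suppose that $M(W,z)>0$ when $z$ vanishes on $W$, and $M(W,z)=0$ when $z$ has exactly one 1 in $W$. Then covering the positive entries of $M$ takes $\Omega((m/\log m)^h)$ rectangles without zeros.*

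*Proof.* Give weight $2^{-m}$ to each entry in which $z$ vanishes on $W$, and weight zero to the others. The total weight is $2^{-h}\binom mh$. Let $\mathcal W\times\mathcal X$ be a rectangle without zeros, and let $z$ be uniformly random. Call $W\in\mathcal W$ *heavy* if
$$\Pr[z\in\mathcal X\text{ and }z\text{ vanishes on }W]>m^{-h}.$$

Put $p=\lceil2^hh\ln m\rceil$, and suppose that more than $h!\,p^h$ sets are heavy. By the sunflower lemma [ER60], there are heavy sets $W_1,\dots,W_p$ whose pairwise intersections all equal one set $Y$. The petals $W_i\setminus Y$ are nonempty and disjoint.

If $z\in\mathcal X$ vanishes on $W_1$, it vanishes on $Y$. Since the rectangle has no zero, no petal then contains exactly one 1. For uniform $z$, the latter event has probability at most $(1-2^{-h})^p\le m^{-h}$. This contradicts the heaviness of $W_1$.

Each heavy row has weight at most 1, and the remaining rows have total weight at most 1. So the rectangle has weight at most $h!\,p^h+1=O(\log^hm)$, and the lemma follows. ∎

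*Proof of Theorem 6.* We use a function of Nisan and Szegedy [NS94]. The idea of combining it with unique disjointness is due to Nisan and Wigderson [NW95].

The polynomial $z_1+z_2+z_3-z_1z_2-z_1z_3-z_2z_3$ is 0/1-valued on $\{0,1\}^3$. It equals 0 at the origin and 1 at the unit vectors. Compose it with itself to depth $t$ on disjoint variables, and subtract the result from 1. This gives a Boolean function $f$ of $b=3^t$ variables and degree at most $d=2^t$. It equals 1 at the origin and 0 at every unit vector. Fix $t$ so large that
$$\frac{(k+1)b}{b+kd}>k+1-\epsilon. \tag{9}$$

For a $b$-subset $S\subseteq[m]$, let $f_S(z)$ be $f$ applied to the coordinates of $z\in\{0,1\}^m$ in $S$, in increasing order. The polytope $P$ has a variable $x'_S$ for each such $S$, and a variable $x_U$ for each nonempty $U\subseteq[m]$ with $|U|\le(k+1)d$.

Let $g$ be a function on $\{0,1\}^m$ of degree at most $(k+1)d$. We write $\langle g\rangle$ for its linearization in the manner of [SA90]: replace each nonconstant monomial $z_U$ of its multilinear expansion by $x_U$. Besides the bounds, the constraints of $P$ are
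$$0\le\langle f_S\,z_U\rangle\le x'_S,\qquad 0\le\langle(1-f_S)\,z_U\rangle\le1-x'_S \tag{10}$$
for all $S$ and all $U$ with $0\le|U|\le kd$.

There are $O(m^{b+kd})$ variables and constraints. Choose $m=\Theta(n^{1/(b+kd)})$ so that both numbers are at most $n$, and pad to dimension $n$. Every $z\in\{0,1\}^m$ gives an integer point $x(z)\in P$, with $x_U=z_U$, $x'_S=f_S(z)$ and padding variables zero.

Split each set $W\subseteq[m]$ of size $h=(k+1)b$ into $b$-subsets $S_0,\dots,S_k$, and put $g_W=f_{S_0}\cdots f_{S_k}$. We claim that $\langle g_W\rangle\ge0$ is valid for $B^k(P)$. At a point of $P$ with $x'_S\in\{0,1\}$, the constraints (10) imply $\langle f_S\,g\rangle=x'_S\langle g\rangle$ for every $g$ of degree at most $kd$. Hence, if $x'_{S_1},\dots,x'_{S_k}$ are binary,
$$\langle g_W\rangle=x'_{S_1}\cdots x'_{S_k}\,\langle f_{S_0}\rangle\ge0.$$
So the inequality holds after these $k$ variables are convexified, which proves the claim.

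Now let $P_I\subseteq Q\subseteq B^k(P)$. The points $x(z)$ lie in $Q$, and the affine functions $\langle g_W\rangle$ are nonnegative on $Q$. The value of $\langle g_W\rangle$ at $x(z)$ is $g_W(z)$. This is 1 if $z$ vanishes on $W$, and 0 if $z$ has exactly one 1 in $W$. By Lemmas 1 and 7,
$$\operatorname{xc}(Q)=\Omega\big((m/\log m)^{(k+1)b}\big).$$
By (9), this is at least $n^{k+1-\epsilon}$ for large $n$. ∎

Theorems 2 and 6, together with (1) and (3), determine the exponents of all three terms of the squeeze.

**Corollary 2.** *Fix $k\ge1$. Over linear-size polytopes $P\subseteq[0,1]^n$, the maximum extension complexities of $L^k(P)$, $T^k(P)$ and $B^k(P)$ are, respectively,*
$$n^{k+1-o(1)},\qquad n^{2^k-o(1)},\qquad n^{k+1-o(1)}.$$

**Remark 1.** The inequality $\langle g_W\rangle\ge0$ is already certified by a tree with $k+1$ leaves: branch on $x'_{S_1},\dots,x'_{S_k}$ in turn, and stop at the first zero. There are $O(n^k)$ trees with at most $k+1$ leaves. So for fixed $k$ and linear-size $P$, the intersection of their relaxations, considered in Section 5 of [CD25], also has worst-case extension complexity $n^{k+1-o(1)}$.

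**Remark 2.** Up to a factor $n^{o(1)}$, Theorem 3 is tight for constant $K$ by Theorem 2, and for $K=\Omega(n)$ by Theorem 6. For $k\ge2$, we do not know whether it is tight when $K=n^\alpha$ with $0<\alpha<1$.
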